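\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label={\rm(\roman*)}}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\scal}[2]{\langle {#1},{#2}\rangle}
\newcommand{\RR}{\mathbb R}
\newcommand{\NN}{\mathbb N}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\conv}{\operatorname{conv}}
\newcommand{\Id}{\operatorname{Id}}

\begin{document}

\title{The Douglas--Rachford algorithm for a convex cylinder\\
and many doubletons in a randomly weighted norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

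\begin{abstract}
For two convex sets, the steps of the Douglas--Rachford algorithm converge to the gap vector. This fails already for a hyperplane and a doubleton. We show that it becomes true again, up to a small error, for a product of many doubletons with random weights. Let $B=\{0,1\}^N$, let $A$ be a closed convex set described by $d\le N$ linear forms, and draw the weights of the inner product independently and uniformly from $[1,100]$. With high probability, and from every starting point, the steps approach the gap vector between $A$ and the convex hull of $B$, in root mean square over time, up to an error $O\big((Nd\log(eN/d))^{1/4}\big)$. For $d=o(N)$ this is negligible compared with the diameter of $B$. The algorithm therefore finds nearly best approximation pairs, whether or not the problem is consistent. With a wider range of weights, the result extends to products of arbitrary binary sets of fixed dimension. It is false for equal or nearly equal weights, even when $d=1$.
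\end{abstract}

{\small
\noindent{\bfseries 2020 Mathematics Subject Classification:}
Primary 90C26, 65K10; Secondary 47J40, 90C09.

\noindent{\bfseries Keywords:}
binary feasibility, doubleton, Douglas--Rachford algorithm, gap vector, hysteresis, inconsistent problem, Shapley--Folkman theorem.
}

\section{Introduction}
\label{s:intro}

The Douglas--Rachford (DR) algorithm is a successful heuristic for combinatorial feasibility problems \cite{ERT07,ABT14}, but most of its global theory concerns convex sets. For closed convex sets $A$ and $B$, the steps $x_{n+1}-x_n$ converge to the gap vector, which is the element of least norm in the closure of $B-A$; see \cite{BCL04} and also \cite{BM17}. Each step is the difference of a point of $B$ and a point of $A$. The algorithm thus produces pairs whose distance tends to that of the sets, even if the sets are disjoint.

Bauschke, Dao and Lindstrom \cite{BDL} approached the nonconvex inconsistent case through a hyperplane and a doubleton. When the hyperplane strictly separates the two points, the iteration switches between them forever, and it cycles exactly when their distances to the hyperplane have a rational ratio. A binary problem contains many doubletons, and one may ask what becomes of these oscillations. In the Euclidean norm they can synchronize, so that the algorithm ends up visiting only the two \emph{worst} vertices of the cube (Example~\ref{ex:collapse}).

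We prove that \emph{random weights restore the convex behaviour up to a small error}, provided that the constraints are few compared with the variables. Let $B=\{0,1\}^N$ and $A=\{x\mid Gx\in S\}$, where $G$ is a $d\times N$ matrix of rank $d$ and $S$ is nonempty, closed and convex. Run the usual DR algorithm in the inner product $\sum_j\tau_jx_jy_j$, with weights $\tau_j$ drawn once, independently and uniformly from $[1,100]$. Let $v$ be the gap vector between $A$ and $\conv B$ in this norm. With probability at least $1-(d/eN)^d$, \emph{every} DR sequence satisfies
\begin{equation}
\label{e:intro}
\frac1n\sum_{i=1}^n\frac{\|x_{i+1}-x_i-v\|^2}{N}
\le C\left(\sqrt{\frac dN\log\frac{eN}{d}}
+\frac{(d_A(x_0)+\|v\|)^2/N+\log(en)}{n}\right)
\end{equation}
for all $n\ge1$, where $C$ is an absolute constant (Theorem~\ref{t:main}). Up to a logarithm, the last term has the order known for consistent convex problems \cite{HY15}. No constraint qualification is needed, and $G$ is arbitrary. The theorem also covers products of arbitrary subsets of $\{0,1\}^m$, with the constant and the range of weights depending on $m$. Under a quantitative Slater condition, all sufficiently late binary iterates are nearly feasible (Theorem~\ref{t:last}).

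Earlier global results for nonconvex sets rely on special geometry, such as a sphere and a line \cite{Ben15} or a hyperplane and a graph \cite{DT19}, or they concern a damped iteration and stationary points \cite{LP16}. The closest to our setting are the halfspace theorem of \cite{ABT16} and \cite[Theorem~7.5]{BD17}, which treats a finite set lying on one side of a hyperplane. Both involve a single linear constraint. For the relaxed iteration, the global behaviour in the infeasible case is listed as open in \cite{Lal}.

That good binary points \emph{exist} when $d\ll N$ follows from the Shapley--Folkman theorem \cite{Sta69}. The algorithms of \cite{UB16,DA24,DPOSB26,MC26} find such points by solving a convexified problem and then recovering a point of the nonconvex set. We do not improve on their accuracy. Our result concerns the nonconvex iteration itself, which only ever projects onto $A$ and $B$, and for which we know of no earlier guarantee of this kind.

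The proof borrows from the theory of hysteresis. Each doubleton acts as a relay, and a family of relays with different thresholds is a Preisach model \cite{BS96}. Such a model can be regulated by an integrator if its gain is small \cite{LM01}. Here the integrator is the DR algorithm, and spreading the weights makes the gain small.

Section~\ref{s:setup} fixes the notation. Section~\ref{s:det} derives inequalities that hold for all weights, and Section~\ref{s:random} contains the probabilistic estimate. These are combined in Section~\ref{s:global}. Examples follow in Section~\ref{s:examples}, and Section~\ref{s:conclusion} records what remains open.

\section{The set up}
\label{s:setup}

Fix integers $m\ge1$ and $N\ge d\ge1$, and let $X:=(\RR^m)^N$. We write $x\cdot y$ and $|x|$ for the Euclidean inner product and norm. Fix a linear subspace $U$ of $X$ of dimension $d$, with Euclidean orthogonal complement $U^\perp$. Our standing assumptions are
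\begin{equation}
\label{e:A}
\boxed{\ A\subseteq X\text{ is nonempty, closed and convex, and }A+U^\perp=A\ }
\end{equation}
and
\begin{equation}
\label{e:B}
\boxed{\ B=B_1\times\dots\times B_N,\quad\text{where }\varnothing\ne B_j\subseteq\{0,1\}^m.\ }
\end{equation}
Thus $A$ is a cylinder $\{x\mid Gx\in S\}$, where $U$ is the row space of $G$. For $m=1$ the main example of $B$ is the cube. If $B_j$ consists of the standard unit vectors, then block $j$ encodes a choice among $m$ options.

Put $\nu:=(3^m-1)/2$ and $K:=100^\nu$, so that $K=100$ when $m=1$. Given $\tau\in[1,K]^N$, we equip $X$ with
\begin{equation}
\boxed{\ \scal xy:=\sum_{j=1}^N\tau_j\,x_j\cdot y_j,\qquad \|x\|:=\sqrt{\scal xx}.\ }
\end{equation}
All projectors $P$, reflectors $R:=2P-\Id$ and distances refer to this norm. Note that $|x|\le\|x\|\le\sqrt K|x|$ and that $[0,1]^{mN}$ has diameter at most $D:=\sqrt{mKN}$. A \emph{DR sequence} is any sequence $(x_n)_{n\in\NN}$ with
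\begin{equation}
\boxed{\ x_{n+1}\in x_n-P_Ax_n+P_BR_Ax_n.\ }
\end{equation}
Ties in $P_B$ may be broken arbitrarily. The set $\conv B-A$ is closed and convex, so the \emph{gap vector} $v:=P_{\conv B-A}0$ is well defined, and
\begin{equation}
\label{e:v}
(\forall c\in\conv B-A)\quad \|c-v\|^2\le\|c\|^2-\|v\|^2.
\end{equation}
We have $v=0$ exactly when $A$ meets $\conv B$.

The error in our estimates is expressed through
\begin{equation}
k:=\Big\lceil d\log\frac{eN}d\Big\rceil,\qquad
H:=\max\Big\{\Big(\sum_{j\in J}|u_j|\Big)^2\ \Big|\ u\in U,\ |u|=1,\ \#J\le k\Big\},
\end{equation}
and
\begin{equation}
\boxed{\ \Gamma:=\sqrt{NH}+k.\ }
\end{equation}
Here $d\le k\le N$, and $H\le k$ by the Cauchy--Schwarz inequality. Hence
\begin{equation}
\label{e:Gamma}
\Gamma\le2\sqrt{Nk}\le2N\qquad\text{and}\qquad H+k^2/N\le\Gamma^2/N.
\end{equation}
The letter $C$ denotes positive constants that depend only on $m$ and may change from one occurrence to the next.

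\section{Arbitrary weights: hysteresis and two inequalities}
\label{s:det}

Let $(x_n)_{n\in\NN}$ be a DR sequence. For $n\ge0$, set
\begin{equation}
a_n:=P_Ax_n,\qquad w_n:=x_n-a_n,\qquad b_{n+1}:=x_{n+1}-w_n\in P_BR_Ax_n.
\end{equation}
The projection theorem gives
\begin{equation}
\label{e:normal}
(\forall a\in A)\quad\scal{w_n}{a-a_n}\le0.
\end{equation}
Write $\tau x:=(\tau_jx_j)_j$. By \eqref{e:A} and \eqref{e:normal}, $w_n$ lies in the subspace $V:=\{x\mid\tau x\in U\}$. For $n\ge1$, set
\begin{equation}
q_n:=b_n-a_n=w_n-w_{n-1},\qquad s_n:=w_n+q_n,\qquad p_n:=b_{n+1}-b_n.
\end{equation}
Then $q_n,s_n\in V$ and
\begin{equation}
\label{e:step}
R_Ax_n=b_n-s_n,\qquad x_{n+1}-x_n=b_{n+1}-a_n=q_n+p_n.
\end{equation}
For $n\ge2$ we also put $r_n:=q_n-q_{n-1}\in V$, so that
\begin{equation}
\label{e:sr}
w_n=s_{n-1}+r_n,\qquad s_n-s_{n-1}=q_n+r_n.
\end{equation}

Call $(u',u,p)\in U\times U\times\{-1,0,1\}^{mN}$ a \emph{crossing} if
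\begin{equation}
\label{e:crossing}
(\forall j)\quad -u'_j\cdot p_j\le\tfrac12\tau_j|p_j|^2\le-u_j\cdot p_j .
\end{equation}
Its \emph{work} is $\omega:=(u'-u)\cdot p$. Every block contributes a nonnegative amount to the work.

The next lemma says that a block can change only while its threshold is being crossed. It rests on the fact that the squared distance on $\{0,1\}^m$ is a metric, namely the Hamming distance. The argument is the standard proof of stability for incremental minimization in rate-independent systems \cite{MR15}.

\begin{lemma}[hysteresis]
\label{l:hyst}
Let $n\ge2$.
\begin{enumerate}
\item\label{l:hyst1} The triple $(\tau s_{n-1},\tau s_n,p_n)$ is a crossing. Its work is $\omega_n:=\scal{s_{n-1}-s_n}{p_n}\ge0$.
\item\label{l:hyst2} For every $c\in\conv B-A$, we have $\scal{w_n}{q_n-c}\le\frac12D^2+D\|r_n\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{l:hyst1}: Put $u_i:=\tau s_i$. By \eqref{e:B} and \eqref{e:step}, for $i\ge1$ the block $b_{i+1,j}$ minimizes
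\[
y\mapsto\tfrac12\tau_j|y-b_{i,j}|^2+u_{i,j}\cdot y
\]
over $B_j$. Taking $i=n$ and comparing with $y=b_{n,j}$ gives the right inequality in \eqref{e:crossing}. Now take $i=n-1$. Since $|y-b_{n-1,j}|^2\le|y-b_{n,j}|^2+|b_{n,j}-b_{n-1,j}|^2$ for $y\in B_j$, minimality yields
\begin{equation}
\label{e:stable}
(\forall y\in B_j)\quad u_{n-1,j}\cdot(b_{n,j}-y)\le\tfrac12\tau_j|y-b_{n,j}|^2.
\end{equation}
For $y=b_{n+1,j}$ this is the left inequality in \eqref{e:crossing}.

\ref{l:hyst2}: Summing \eqref{e:stable} over $j$ gives $\scal{s_{n-1}}{b_n-z}\le\frac12D^2$ for all $z\in B$, and hence for all $z\in\conv B$. Write $c=z-a$ with $z\in\conv B$ and $a\in A$. By \eqref{e:normal} and \eqref{e:sr},
\[
\scal{w_n}{q_n-c}\le\scal{w_n}{b_n-z}=\scal{s_{n-1}+r_n}{b_n-z}\le\tfrac12D^2+D\|r_n\|.\qedhere
\]
\end{proof}

For $n\ge2$, we define an energy and a potential by
\begin{equation}
\boxed{\ E_n:=\|q_n\|^2-\|v\|^2+\tfrac12\|r_n\|^2,\qquad
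\Phi_n:=D^2+\scal{w_n}{v-q_n}.\ }
\end{equation}
From \eqref{e:v}, and from Lemma~\ref{l:hyst}\ref{l:hyst2} with $c=v$, we obtain
\begin{equation}
\label{e:lower}
E_n\ge\|q_n-v\|^2+\tfrac12\|r_n\|^2,\qquad \Phi_n\ge-\tfrac12\|r_n\|^2\ge-E_n.
\end{equation}

\begin{proposition}
\label{p:two}
For every $n\ge2$,
\begin{align}
E_{n+1}&\le E_n-2\omega_n+\tfrac{21}5\|P_Vp_n\|^2-\tfrac1{42}\big(\|r_n\|^2+\|r_{n+1}\|^2\big),\label{e:energy}\\
\Phi_{n+1}&\le\Phi_n-\tfrac12E_{n+1}+\|p_n\|^2+\|r_n\|^2+\|r_{n+1}\|^2.\label{e:potential}
\end{align}
\end{proposition}

\begin{proof}
We have $r_{n+1}=p_n-(a_{n+1}-a_n)$, and \eqref{e:normal} gives
\[
\scal{q_{n+1}}{a_{n+1}-a_n}=\scal{w_{n+1}-w_n}{a_{n+1}-a_n}\ge0.
\]
By \eqref{e:sr}, $q_{n+1}=(s_n-s_{n-1})+r_{n+1}-r_n$. Since $r_n,r_{n+1}\in V$, it follows that
\begin{align*}
\|q_{n+1}\|^2-\|q_n\|^2
&=2\scal{q_{n+1}}{r_{n+1}}-\|r_{n+1}\|^2
\le2\scal{q_{n+1}}{p_n}-\|r_{n+1}\|^2\\
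&=-2\omega_n+2\scal{r_{n+1}-r_n}{P_Vp_n}-\|r_{n+1}\|^2.
\end{align*}
Apply $2|\scal{r}{P_Vp_n}|\le\frac{10}{21}\|r\|^2+\frac{21}{10}\|P_Vp_n\|^2$ to $r=r_n$ and to $r=r_{n+1}$. Adding $\frac12\|r_{n+1}\|^2-\frac12\|r_n\|^2$ to both sides gives \eqref{e:energy}.

Next, $w_{n+1}=w_n+q_{n+1}$ implies
\[
\Phi_{n+1}-\Phi_n=-\scal{q_{n+1}}{q_{n+1}-v}-\scal{w_n}{r_{n+1}}.
\]
For the first term,
\[
\scal{q_{n+1}}{q_{n+1}-v}\ge\tfrac12\big(\|q_{n+1}\|^2-\|v\|^2\big)=\tfrac12E_{n+1}-\tfrac14\|r_{n+1}\|^2.
\]
For the second, \eqref{e:normal}, \eqref{e:sr} and the left inequality in \eqref{e:crossing} give
\[
-\scal{w_n}{r_{n+1}}\le-\scal{w_n}{p_n}
=-\scal{s_{n-1}}{p_n}-\scal{r_n}{p_n}
\le\|p_n\|^2+\tfrac12\|r_n\|^2.
\]
This proves \eqref{e:potential}.
\end{proof}

\section{Random weights: an estimate for all crossings}
\label{s:random}

To use Proposition~\ref{p:two}, we must bound $\|P_Vp_n\|^2$ and $\|p_n\|^2$ in terms of the work. The DR sequence depends on the weights, so we prove bounds that hold for all crossings at once.

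\begin{proposition}
\label{p:random}
Let $\tau_1,\dots,\tau_N$ be independent and uniformly distributed on $[1,K]$. With probability at least $1-e^{-k}$, every crossing $(u',u,p)$, with work $\omega$, satisfies
\begin{align}
\|p\|^2&\le C\big(\sqrt{N\omega}+\Gamma\big),\label{e:count}\\
\tfrac{11}5\|P_Vp\|^2&\le\omega+C\,\Gamma^2/N.\label{e:gain}
\end{align}
\end{proposition}

\begin{proof}
Let $\Pi:=\{-1,0,1\}^m\smallsetminus\{0\}$, which has $2\nu$ elements. Put $\rho:=1/(K-1)$ and $\varepsilon:=1/\lceil N/k\rceil\le k/N$. We write $|I|$ for the length of an interval $I$.

\emph{Step 1: a finite family of intervals.}
For $u\in U$ and $\pi\in\Pi$, let $t_{j,\pi}(u):=-2u_j\cdot\pi/|\pi|^2$. In a crossing with $p_j=\pi$, we have
\[
t_{j,\pi}(u')\le\tau_j\le t_{j,\pi}(u),\qquad
(u'_j-u_j)\cdot\pi=\tfrac12|\pi|^2\big(t_{j,\pi}(u)-t_{j,\pi}(u')\big).
\]
Consider the grid $1,1+\varepsilon,\dots,1+L\varepsilon=K$, where $L\le CN/k$. Project $t_{j,\pi}(u')$ and $t_{j,\pi}(u)$ onto $[1,K]$, and then round the first down and the second up to this grid. Let $I_{j,\pi}$ be the closed, possibly empty, interval with these left and right endpoints. Then
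\begin{equation}
\label{e:I}
p_j=\pi\ne0\quad\Longrightarrow\quad
\tau_j\in I_{j,\pi}\ \text{ and }\ (u'_j-u_j)\cdot\pi\ge\tfrac12|\pi|^2\big(|I_{j,\pi}|-2\varepsilon\big).
\end{equation}

The array $I=(I_{j,\pi})$ is determined by the signs, at $u'$ and at $u$, of $h:=2\nu N(L+1)$ affine functions on $U$. An arrangement of $h\ge d$ hyperplanes in $\RR^d$ has at most $\sum_{i\le d}2^i\binom hi\le(2eh/d)^d$ faces of all dimensions. Since $h/d\le C(N/d)^2$, the arrays obtained from all $(u',u)\in U\times U$ form a family $\mathcal I$ with at most $e^{Ck}$ members. This family does not depend on $\tau$.

\emph{Step 2: proof of \eqref{e:count}.}
For $I\in\mathcal I$ and an integer $\ell\ge1$, let $Q(I,\ell)$ count the indices $j$ such that $\tau_j$ lies in some $I_{j,\pi}$ of length at most $\ell\varepsilon$. It is a sum of independent Bernoulli variables, and its mean is at most $2\nu\rho\ell\varepsilon N\le\ell\varepsilon N$. Hence $\EE e^{Q(I,\ell)}\le e^{2\ell\varepsilon N}$. Use Markov's inequality and a union bound over $I\in\mathcal I$ and $\ell\le L$, noting that $L\le e^{Ck}$. With probability at least $1-\frac12e^{-k}$,
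\begin{equation}
\label{e:Q}
(\forall I\in\mathcal I)(\forall\ell\ge1)\quad Q(I,\ell)\le2\ell\varepsilon N+Ck.
\end{equation}
The values $\ell>L$ are covered because then $Q(I,\ell)=Q(I,L)$.

Take a crossing with array $I$, and let $\ell\ge4$. By \eqref{e:I}, an index with $p_j\neq0$ that is not counted by $Q(I,\ell)$ contributes at least $\ell\varepsilon/4$ to the work. Therefore
\[
\#\{j\mid p_j\ne0\}\le2\ell\varepsilon N+Ck+\frac{4\omega}{\ell\varepsilon}.
\]
For $\ell:=4+\lfloor\varepsilon^{-1}\sqrt{\omega/N}\rfloor$, the right side is at most $6\sqrt{N\omega}+Ck$. As $\tau_j|p_j|^2\le mK$ and $k\le\Gamma$, we obtain \eqref{e:count}.

\emph{Step 3: a finite family of test vectors.}
For $f\in U$, set $\|f\|_*^2:=\sum_j|f_j|^2/\tau_j=\|\tau^{-1}f\|^2$. Since $f\cdot p=\scal{\tau^{-1}f}{P_Vp}$, completing the square gives
\[
f\cdot p-\tfrac5{44}\|f\|_*^2=\tfrac{11}5\|P_Vp\|^2-\tfrac5{44}\|f-f^\circ\|_*^2,
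\qquad f^\circ:=\tfrac{22}5\,\tau P_Vp\in U.
\]
Here $|f^\circ|\le5K\sqrt{mN}$. Fix a Euclidean $(k/\sqrt N)$-net $\mathcal F$ of the ball of this radius in $U$, independent of $\tau$. By comparing volumes, we may assume that $\#\mathcal F\le(CN/k)^d\le e^{Ck}$. Because $\|\cdot\|_*\le|\cdot|$, every crossing admits some $f\in\mathcal F$ with
\begin{equation}
\label{e:net}
\tfrac{11}5\|P_Vp\|^2\le f\cdot p-\tfrac5{44}\|f\|_*^2+k^2/N.
\end{equation}

\emph{Step 4: concentration.}
Fix $f\in\mathcal F$ and $I\in\mathcal I$. Let $J$ consist of $k$ indices with the largest values of $|f_j|$. By the definition of $H$,
\begin{equation}
\label{e:top}
\sum_{j\in J}|f_j|\le\sqrt H|f|,\qquad (\forall j\notin J)\quad|f_j|\le\sqrt H|f|/k.
\end{equation}
Let $J':=\{j\notin J\mid|f_j|\le9K\sqrt m\}$. For $j\in J'$, define
\[
Z_j:=\sum_{\pi\in\Pi,\ f_j\cdot\pi>0}
\Big(f_j\cdot\pi+|\pi|^2\varepsilon-\tfrac12|\pi|^2|I_{j,\pi}|\Big)_+1_{\{\tau_j\in I_{j,\pi}\}},
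\qquad Y_j:=Z_j-\frac{|f_j|^2}{9\tau_j}.
\]
The variables $Y_j$ are independent. The sum defining $Z_j$ has at most $\nu$ terms, and $t(a-\frac12|\pi|^2t)\le a^2/(2|\pi|^2)$ for all real $a$ and $t$. Thus
\[
\EE Z_j\le\tfrac12\rho\nu\big(|f_j|+\sqrt m\,\varepsilon\big)^2\le0.51\,\rho\nu|f_j|^2+C\varepsilon^2.
\]
On the other hand, $\EE(1/\tau_j)=\rho\nu\log100$, and $\frac19\log100>0.511$. This is the reason for our choice of $K$. We conclude that
\begin{equation}
\label{e:mean}
\EE Y_j\le-0.001\,\rho\nu|f_j|^2+C\varepsilon^2.
\end{equation}

Put $\beta:=\sqrt H|f|/k+\varepsilon$. By \eqref{e:top} and the definition of $J'$, we have $|Y_j|\le C(|f_j|+\varepsilon)\le C\beta$. Also $\EE|Y_j|\le C(|f_j|^2+\varepsilon^2)$, and so $\EE Y_j^2\le C\beta(|f_j|^2+\varepsilon^2)$. Let $\lambda:=c_0/\beta$, where $c_0>0$ is sufficiently small in terms of $m$. From \eqref{e:mean} and the inequality $e^y\le1+y+y^2$ for $|y|\le1$, we get
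\[
\log\EE e^{\lambda Y_j}\le\lambda\EE Y_j+\lambda^2\EE Y_j^2\le C\lambda\varepsilon^2.
\]
Hence $\sum_{j\in J'}Y_j$ exceeds $CN\varepsilon^2+t/\lambda$ with probability at most $e^{-t}$. Take $t=Ck$ and a union bound. With probability at least $1-\frac12e^{-k}$,
\begin{equation}
\label{e:Y}
(\forall f\in\mathcal F)(\forall I\in\mathcal I)\quad
\sum_{j\in J'}Y_j\le C\big(k^2/N+\sqrt H|f|\big).
\end{equation}

\emph{Step 5: proof of \eqref{e:gain}.}
Assume \eqref{e:Y}. Take a crossing with array $I$, and choose $f$ as in \eqref{e:net}. Since $\frac5{44}-\frac19=\frac1{396}$,
\[
f\cdot p-\tfrac5{44}\|f\|_*^2-\omega
=\sum_{j=1}^N\Big(f_j\cdot p_j-(u'_j-u_j)\cdot p_j-\frac{|f_j|^2}{9\tau_j}\Big)-\frac{\|f\|_*^2}{396}.
\]
Recall that $(u'_j-u_j)\cdot p_j\ge0$. For $j\in J$, the summand is at most $\sqrt m|f_j|$. For $j\notin J\cup J'$, it is at most $\sqrt m|f_j|-|f_j|^2/(9K)\le0$. For $j\in J'$, it is at most $Y_j$: this follows from \eqref{e:I} if $f_j\cdot p_j>0$, and from $Z_j\ge0$ otherwise. Combining \eqref{e:net}, \eqref{e:top} and \eqref{e:Y}, we find
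\[
\tfrac{11}5\|P_Vp\|^2-\omega
\le C\big(k^2/N+\sqrt H|f|\big)-\frac{|f|^2}{396K}
\le C\big(k^2/N+H\big).
\]
Now \eqref{e:Gamma} gives \eqref{e:gain}. The events \eqref{e:Q} and \eqref{e:Y} hold together with probability at least $1-e^{-k}$.
\end{proof}

\section{Random weights: global behaviour}
\label{s:global}

Call $\tau\in[1,K]^N$ \emph{well spread} if all crossings satisfy \eqref{e:count} and \eqref{e:gain} with the constants of Proposition~\ref{p:random}. This property involves $U$, but not the particular sets $A$ and $B$ or the starting point. The next lemma merges the energy and the potential into one approximate Lyapunov function.

\begin{lemma}
\label{l:Lyap}
Suppose that $\tau$ is well spread. Let $(M_n)_{n\ge2}$ satisfy $M_n\ge84$ and $0\le M_{n+1}-M_n\le\frac14$, and set $\Psi_n:=\Phi_n+M_nE_n$. Then, for $n\ge2$, we have $\Psi_n\ge(M_n-1)E_n\ge0$ and
\begin{equation}
\label{e:Lyap}
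\Psi_{n+1}\le\Psi_n-\tfrac14E_{n+1}-\|p_n\|^2+C\Big(\frac N{M_n}+\frac{M_n\Gamma^2}N\Big).
\end{equation}
\end{lemma}

\begin{proof}
The lower bound follows from \eqref{e:lower}. Put $\delta_n:=\omega_n+\|r_n\|^2+\|r_{n+1}\|^2$. By Lemma~\ref{l:hyst}\ref{l:hyst1} and \eqref{e:gain}, we have $\frac{21}5\|P_Vp_n\|^2\le\frac{21}{11}\omega_n+C\Gamma^2/N$. Hence \eqref{e:energy} gives
\[
E_{n+1}\le E_n-\tfrac1{42}\delta_n+C\Gamma^2/N.
\]
Together with \eqref{e:potential} and $M_n\ge84$, this yields
\begin{align*}
\Psi_{n+1}-\Psi_n
&=\Phi_{n+1}-\Phi_n+M_n(E_{n+1}-E_n)+(M_{n+1}-M_n)E_{n+1}\\
&\le-\tfrac14E_{n+1}+\|p_n\|^2-\tfrac1{84}M_n\delta_n+CM_n\Gamma^2/N.
\end{align*}
By \eqref{e:count} and Young's inequality,
\[
2\|p_n\|^2\le\tfrac1{84}M_n\omega_n+C(N/M_n+\Gamma).
\]
It remains to use $\omega_n\le\delta_n$ and $2\Gamma\le N/M_n+M_n\Gamma^2/N$.
\end{proof}

\begin{theorem}[approximation of the gap vector]
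\label{t:main}
Fix $U$, and draw $\tau_1,\dots,\tau_N$ independently and uniformly from $[1,K]$. Then $\tau$ is well spread with probability at least $1-e^{-k}$. Whenever $\tau$ is well spread, the following holds for all sets $A$ and $B$ satisfying \eqref{e:A} and \eqref{e:B}, every DR sequence and every $n\ge1$:
\begin{equation}
\label{e:main}
\frac1n\sum_{i=1}^n\|x_{i+1}-x_i-v\|^2
\le C\left(\Gamma+\frac{(d_A(x_0)+\|v\|)^2+N\log(en)}n\right).
\end{equation}
The same bound holds for $\frac1n\sum_{i=1}^n\big(\|b_{i+1}-a_i\|-d(A,B)\big)^2$, where $(a_i,b_{i+1})\in A\times B$ and $d(A,B):=\min_{b\in B}d_A(b)$.
\end{theorem}

\begin{proof}
The probability estimate is Proposition~\ref{p:random}. Suppose that $\tau$ is well spread, and choose $M_i:=84+\min\{i/4,N/\Gamma\}$. Then $N/M_i\le4N/i+\Gamma$. Since $\Gamma\le2N$, we also have $M_i\Gamma^2/N\le169\,\Gamma$. Summing \eqref{e:Lyap} and using $\Psi_{n+1}\ge0$ gives
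\begin{equation}
\label{e:sum}
\sum_{i=2}^n\big(\tfrac14E_{i+1}+\|p_i\|^2\big)\le\Psi_2+C(n\Gamma+N\log n).
\end{equation}

To bound the initial terms, observe that $\|w_0\|=d_A(x_0)$ and
\[
\|w_{i+1}\|=d_A(w_i+b_{i+1})\le\|w_i\|+d_A(b_{i+1})\le\|w_i\|+\|v\|+D.
\]
Thus $w_2$, $q_1$, $q_2$, $r_2$ and $p_1$ have norm at most $C(d_A(x_0)+\|v\|+\sqrt N)$. Consequently, each of $\Psi_2$, $E_2$ and $\|x_2-x_1-v\|^2$ is at most $C\big((d_A(x_0)+\|v\|)^2+N\big)$. For $i\ge2$, \eqref{e:step} and \eqref{e:lower} give
\[
\|x_{i+1}-x_i-v\|^2\le2E_i+2\|p_i\|^2.
\]
So \eqref{e:main} follows from \eqref{e:sum}. The last assertion follows from
\[
\|v\|\le d(A,B)\le\|b_{i+1}-a_i\|\le\|v\|+\|x_{i+1}-x_i-v\|.\qedhere
\]
\end{proof}

By \eqref{e:Gamma}, Theorem~\ref{t:main} contains \eqref{e:intro}. Under a quantitative Slater condition, we can dispense with averaging.

\begin{theorem}[all late iterates]
\label{t:last}
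Suppose that $\tau$ is well spread and that $\conv B-A$ contains every $c\in X$ with $\|c\|\le\sqrt\Gamma$. Then every DR sequence is bounded, and $\|b_n-a_n\|^2\le C\Gamma$ for all sufficiently large $n$.
\end{theorem}

\begin{proof}
We shall use the following observation twice. Suppose that a nonnegative sequence eventually satisfies $y_{n+1}\le\max\{y_n-\gamma,\Lambda\}$, where $\gamma>0$. Then $y_n\le\Lambda$ for all sufficiently large $n$.

Apply Lemma~\ref{l:hyst}\ref{l:hyst2} with $c=-\sqrt\Gamma\,w_n/\|w_n\|$, or with $c=0$ if $w_n=0$. For $n\ge2$, we get
\[
\|w_n\|^2-\|w_{n-1}\|^2+\|q_n\|^2=2\scal{w_n}{q_n}\le-2\sqrt\Gamma\|w_n\|+D^2+2D\|r_n\|.
\]
Moreover, $2D\|r_n\|\le\frac14\|q_n\|^2+\frac14\|q_{n-1}\|^2+8D^2$. Hence $W_n:=\|w_n\|^2+\frac14\|q_n\|^2$ satisfies
\[
W_n\le W_{n-1}-2\sqrt\Gamma\|w_n\|-\tfrac12\|q_n\|^2+9D^2.
\]
So either $W_n\le W_{n-1}-D^2$, or $2\sqrt\Gamma\|w_n\|+\frac12\|q_n\|^2\le10D^2$. In the second case $W_n\le CN^2/\Gamma$. By the observation, $\|w_n\|\le CN/\sqrt\Gamma$ for large $n$. In particular, $x_{n+1}=w_n+b_{n+1}$ is bounded.

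Now $v=0$. Apply Lemma~\ref{l:Lyap} with the constant sequence $M:=84+N/\Gamma$ to obtain $\Psi_{n+1}\le\Psi_n-\frac14E_{n+1}+C\Gamma$. Thus either $\Psi_{n+1}\le\Psi_n-\Gamma$, or $E_{n+1}\le C\Gamma$. In the second case, for large $n$,
\[
\Psi_{n+1}\le D^2+\|w_{n+1}\|\sqrt{E_{n+1}}+ME_{n+1}\le CN.
\]
The observation gives $\Psi_n\le CN$ for large $n$. Therefore $\|q_n\|^2\le E_n\le\Psi_n/(M-1)\le C\Gamma$.
\end{proof}

When the convex relaxation is feasible, the number of iterations needed for a given relative accuracy does not depend on the dimension. If the relaxation has enough slack, tightening $A$ produces an exact solution.

\begin{corollary}
\label{c:exact}
There is $C_1$, depending only on $m$, with the following property. Let $\theta\in\left]0,\frac12\right]$, suppose that $\Gamma\le\theta^2N/C_1$ and that $\tau$ is well spread, and let $x_0\in[0,1]^{mN}$. Put $n:=\lceil C_1\theta^{-2}\log(1/\theta)\rceil$.
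\begin{enumerate}
\item\label{c:1} If $A\cap\conv B\ne\varnothing$, then $|b_{i+1}-a_i|\le\theta\sqrt N$ for some $i\le n$.
\item\label{c:2} Suppose that $A':=\{x\mid x+y\in A\text{ whenever }|y|\le\theta\sqrt N\}$ meets $\conv B$. Then every DR sequence for $(A',B)$ starting at $x_0$ has $b_{i+1}\in A\cap B$ for some $i\le n$.
\end{enumerate}
\end{corollary}

\begin{proof}
\ref{c:1}: Here $v=0$ and $d_A(x_0)\le D$. For $C_1$ large, the right side of \eqref{e:main} is at most $\theta^2N$. Now use \eqref{e:step} and $|\cdot|\le\|\cdot\|$.

\ref{c:2}: The set $A'$ satisfies \eqref{e:A}, so \ref{c:1} applies to $(A',B)$.
\end{proof}

By \eqref{e:Gamma}, the condition on $\Gamma$ holds for every $U$ once $d/N$ is small enough in terms of $\theta$ and $m$.

\section{Examples}
\label{s:examples}

We first show that $\Gamma$ is often much smaller than the general bound $2\sqrt{Nk}$.

\begin{example}[incoherent and random constraints]
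\label{ex:Gamma}
\leavevmode
\begin{enumerate}
\item\label{ex:G1} If $|u_j|^2\le\mu|u|^2$ for all $u\in U$ and all $j$, then $\Gamma\le k(1+\sqrt{\mu N})$. In particular, $\Gamma=O(\log N)$ for a hyperplane whose coefficients have absolute values between two fixed positive constants.
\item\label{ex:G2} If $U$ is the row space of a $d\times mN$ matrix $G$ with independent standard Gaussian entries, then $\Gamma\le Cd\log^{3/2}(eN/d)$ with probability at least $1-e^{-k}-e^{-N/32}$.
\end{enumerate}
\end{example}

\begin{proof}
\ref{ex:G1}: In this case $H\le\mu k^2$.

\ref{ex:G2}: If $d>N/4$, then $\Gamma\le2N\le8d$. So let $d\le N/4$. For a standard Gaussian $d\times l$ matrix with $l\ge d$, each of the singular value bounds $\sigma_{\max}\le\sqrt l+\sqrt d+t$ and $\sigma_{\min}\ge\sqrt l-\sqrt d-t$ fails with probability at most $e^{-t^2/2}$; see \cite{DS01}. Hence $\sigma_{\min}(G)\ge\sqrt N/4$, except with probability $e^{-N/32}$.

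There are at most $(eN/k)^k$ submatrices $G_J$ formed by $k$ blocks of columns. Taking $t^2=4k\log(eN/k)$, we see that all of them satisfy $\sigma_{\max}(G_J)^2\le Ck\log(eN/k)$, except with probability $e^{-k}$. Then
\[
H\le k\max_J\sigma_{\max}(G_J)^2/\sigma_{\min}(G)^2\le Ck^2\log(eN/d)/N.\qedhere
\]
\end{proof}

The next two examples show that the weights must be spread out. In both, $m=1$, $N$ is even, $\one:=(1,\dots,1)$, and
\begin{equation}
\label{e:half}
A=\Big\{x\ \Big|\ \sum_jx_j=N/2\Big\},\qquad B=\{0,1\}^N.
\end{equation}
This problem is consistent. For well spread weights, Theorem~\ref{t:main} and Example~\ref{ex:Gamma}\ref{ex:G1} bound the long-run root mean square of the steps by $C\sqrt{\log N}$.

\begin{example}[equal weights]
\label{ex:collapse}
Let $\tau=\one$. Suppose that the mean of the coordinates of $x_0$ is irrational and that $b_1$ is not already a solution. Then a tail of $(x_n)_{n\in\NN}$ is a DR sequence for the hyperplane $A$ and the doubleton $\{0,\one\}$. Along this tail, $\|x_{n+1}-x_n\|\ge\sqrt N/2$.
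\end{example}

\begin{proof}
We have $w_n=y_n\one$ and $s_n=\sigma_n\one$, where
\[
y_n=y_{n-1}+\frac1N\sum_jb_{n,j}-\frac12,\qquad\sigma_n=2y_n-y_{n-1}.
\]
As $y_0$ is irrational, so is every $\sigma_n$. By \eqref{e:step}, $b_{n+1}$ equals $b_n$ if $|\sigma_n|<\frac12$, equals $0$ if $\sigma_n>\frac12$, and equals $\one$ if $\sigma_n<-\frac12$. If the first case occurred for all $n\ge1$, then $b_1\notin A$ would force $|\sigma_n|\to+\infty$, a contradiction. Hence $b_n\in\{0,\one\}$ from some index on. Both points have distance $\sqrt N/2$ from $A$.
\end{proof}

\begin{example}[nearly equal weights]
\label{ex:narrow}
Suppose that $\max_j\tau_j<\frac32\min_j\tau_j$. Then, for a nonempty open set of starting points, $(x_n)_{n\ge1}$ has period two and all its steps have length at least $\sqrt N/2$.
\end{example}

\begin{proof}
Let $\eta$ be the harmonic mean of the weights and $g:=(1/\tau_j)_j$. Then
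\begin{equation}
\label{e:PA}
x-P_Ax=\frac\eta N\Big(\sum_jx_j-\frac N2\Big)g.
\end{equation}
By assumption, all coordinates of $\frac34\eta g=R_A(\frac14\eta g)$ exceed $\frac12$. So if $x_0$ is close to $\frac14\eta g$, then $b_1=\one$ and $w_0=yg$ with $y$ close to $-\frac14\eta$. We obtain successively
\begin{gather*}
x_1=\one+yg,\qquad R_Ax_1=\one-(\eta+y)g,\qquad b_2=0,\\
x_2=(y+\tfrac12\eta)g,\qquad R_Ax_2=(\tfrac12\eta-y)g,\qquad b_3=\one,\qquad x_3=x_1.
\end{gather*}
Finally, $d_A(0)=d_A(\one)=\sqrt{\eta N}/2\ge\sqrt N/2$.
\end{proof}

\begin{remark}
Let $m=1$ and $B=\{0,1\}^N$, with arbitrary weights in $[1,100]$.
\begin{enumerate}
\item Some error term in \eqref{e:main} is unavoidable. If $A$ fixes the first $d$ coordinates at $\frac12$, then $v=0$, but every step has squared length at least $d/4$. In particular, $d=o(N)$ is necessary for a bound of order $o(N)$ that is valid for all $U$. By \eqref{e:Gamma}, it is also sufficient.
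\item The method of alternating projections has no analogous property. For $A=\{x\mid\sum_jx_j=N/300\}$, all coordinates of $P_A0$ lie in $\left]0,\frac13\right]$. Thus $P_BP_A0=0$, and the method stalls at distance at least $\sqrt N/300$ from $A$, although $v=0$ and $\Gamma=O(\log N)$.
\end{enumerate}
\end{remark}

\section{Conclusion}
\label{s:conclusion}

A single doubleton can keep the DR algorithm oscillating, and many doubletons of equal weight can oscillate in unison. Random weights prevent this when the doubletons are coupled through few linear forms. From every starting point, the nonconvex iteration then approximates the gap vector in mean square and produces nearly best approximation pairs.

We have not proved convergence of the iterates, and we have not optimized the constants. Two quantitative questions remain open. The first is whether the general bound $2\sqrt{Nk}$ on the squared error can be lowered to $d$, up to logarithms, as it can for Gaussian constraints. The second is how wide the range $[1,K]$ must be for the cube. We have shown that $K=100$ suffices and that no $K<3/2$ does.

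\end{document}
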